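# Sharp Bounds for Sparse Wavelet Representations of Spatially Varying Blurring Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Removing a spatially varying blur requires many products with a very large matrix. Escande and Weiss showed that, for kernels with $M$ bounded derivatives, thresholding this matrix in a wavelet basis gives a spectral error $\epsilon$ with $\mathcal O(N\epsilon^{-d/M})$ coefficients. Here $N$ is the number of pixels and $d$ is the dimension of the image.

We determine the worst-case number of coefficients up to constant factors, for compactly supported orthonormal wavelets with at least $M$ vanishing moments. For a fixed blur width, small $\epsilon$ and $N\ge\epsilon^{-d/M}$, its order is $\epsilon^{-4d/(2M+d)}$ if $M>d/2$ and $\epsilon^{-d/M}$ if $M<d/2$. If $M=d/2$, it is $\epsilon^{-2}\log^2(1/\epsilon)$ with exactly $M$ vanishing moments and $\epsilon^{-2}\log(1/\epsilon)$ with more. The retained coefficients have to be modified: methods that only discard coefficients need the order $\epsilon^{-2d/M}$. We also give the dependence on $N$ and on the blur width.

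In addition, one sparsity pattern serves the whole class of operators, with a logarithmic loss at most, and with no loss if $M>d/2$. No linear circuit improves on these worst-case counts by more than a power of $\log N$.

## 1 Introduction

Spatially varying blur occurs in microscopy, astronomy and photography. On an image with $N$ pixels, it acts through an $N\times N$ matrix $\mathbf H$ that is usually too large to store. One remedy is to write $\mathbf H=\Psi\Theta\Psi^*$, where $\Psi$ is an orthogonal wavelet transform, and to replace $\Theta$ by a matrix with $s$ nonzero entries. A product then costs $\mathcal O(N+s)$ operations. This paper asks how small $s$ can be for a given error in the spectral norm.

### Existing approaches

**Thresholding in a wavelet basis.** Wavelet compression of integral operators goes back to Beylkin, Coifman and Rokhlin [2]. It was applied to blur by Wei, Bouman and Allebach [19] and by Escande and Weiss [9]. The closest result to ours is the main theorem of [9]. For kernels with $M$ bounded derivatives and Point Spread Functions (PSFs) of radius $\kappa$, it reaches a small error $\epsilon$ with
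$$
s\le C\,N\kappa^d\epsilon^{-d/M} \tag{1.1}
$$
coefficients. The same bound is used in [11]. We know of no later improvement, and of no lower bound, for this class.

**Compression under other assumptions.** The schemes of [7, 14] have linear complexity. They use estimates on higher derivatives away from the diagonal and measure the error in Sobolev norms. Hyperbolic cross truncations are optimal for Fredholm equations with Sobolev data [12], where the solution is itself smooth. Product-convolution expansions are analyzed in [10] in the Hilbert–Schmidt norm.

**Entrywise sparsification.** Achlioptas and McSherry [1] sparsify a matrix by sampling its entries and rescaling them. See [8, 5] for refinements and [5] for lower bounds. Patterns that do not depend on the matrix are studied in [3], with fixed rescaling weights. Our construction brings this sampling idea to the wavelet matrix of a blur.

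### 1.1 Contributions of the paper

Our first contribution is to replace (1.1) by matching upper and lower bounds for the class of operators of [9]. They are uniform in $N$, $\kappa$, $\epsilon$ and the depth of the transform. They assume that the transform goes at least down to the scale $\kappa$, that $N\kappa^d$ exceeds a constant, and that $\epsilon/\kappa^{M+d}$ is below a constant.

The table gives the worst-case orders for fixed $\kappa$, small $\epsilon$ and $N\ge\epsilon^{-d/M}$. The number of vanishing moments is $M'\ge M$.

| | Discarding entries | Best sparse matrix | One pattern for the class |
|---|---|---|---|
| $M>d/2$ | $\epsilon^{-2d/M}$ | $\epsilon^{-4d/(2M+d)}$ | $\epsilon^{-4d/(2M+d)}$ |
| $M=d/2$, $M'=M$ | $\epsilon^{-4}$ | $\epsilon^{-2}\log^2\frac1\epsilon$ | $\epsilon^{-2}\log^3\frac1\epsilon$ |
| $M=d/2$, $M'>M$ | $\epsilon^{-4}$ | $\epsilon^{-2}\log\frac1\epsilon$ | between $\epsilon^{-2}\log^2\frac1\epsilon$ and $\epsilon^{-2}\log^3\frac1\epsilon$ |
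| $M<d/2$ | $\epsilon^{-2d/M}$ | $\epsilon^{-d/M}$ | $\epsilon^{-d/M}\log\frac1\epsilon$ |

In this range, (1.1) is at least of order $\epsilon^{-2d/M}$ and grows with $N$. Truncating the fine scales removes the dependence on $N$ and gives the first column. The further gain in the second column is out of reach of every thresholding rule.

The second contribution is the last column. The design of patterns from the regularity of the kernel alone was raised in [9]. We find the optimal size of such a pattern, except in one case where a logarithmic gap remains.

Third, we prove that other linear algorithms, modeled as circuits, can gain only powers of $\log N$ in the worst case.

### 1.2 Outline of the paper

Section 2 fixes the notation and Section 3 recalls the class of operators. Section 4 states the main theorem and the lower bound for circuits. Section 5 constructs the sparsity patterns. The proofs are in the appendices.

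## 2 Notation

Let $\Omega=[0,1]^d$, with distances measured in the $\ell^\infty$ norm, and let $M\ge1$ be an integer. The spectral, Frobenius and nuclear norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

We use a separable orthonormal wavelet basis $(\psi_\lambda)$ of $L^2(\Omega)$. It is generated by real, bounded, compactly supported functions $\phi$ and $\psi$, with $\int\phi=1$. It contains scaling functions at a level $j_{\min}\ge0$ and wavelets at all levels $j\ge j_{\min}$. The level of $\psi_\lambda$ is $j(\lambda)$. The function $\psi$ has exactly $M'\ge M$ vanishing moments.

We assume the following properties, which hold for the Haar basis and for the boundary-adapted Daubechies bases of [6].

- **(W1)** Each $\psi_\lambda$ is supported in a cube $I_\lambda\subset\Omega$ of side at most $C2^{-j(\lambda)}$. A cube of side $2^{-j}$ meets at most $C$ of the cubes $I_\lambda$ of level $j$. For $J>j_{\min}$, there are $2^{Jd}$ basis functions of level less than $J$.
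- **(W2)** The wavelets are orthogonal to the polynomials of degree less than $M'$.
- **(W3)** Let $\psi^\star(x)=\psi(x_1)\phi(x_2)\cdots\phi(x_d)$. For $j\ge j_{\min}$ and $m\in\mathbb Z^d$, the function $2^{jd/2}\psi^\star(2^j\cdot-m)$ belongs to the basis if its support lies in $\Omega$ at distance at least $C2^{-j}$ from the boundary. We call these functions *interior wavelets*.

Let $\kappa\in(0,1]$ be the radius of the PSFs. We assume that $2^{-j_{\min}}\ge c_0\kappa$ for a fixed $c_0>0$. This covers the complete transform used in [9]. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $d$, $M$, $c_0$ and the wavelet family.

Let $j_0$ be the least integer $j\ge j_{\min}$ with $2^{-j}\le\kappa$. Then $2^{-j_0}\asymp\kappa$. We set
$$D=j_0-j_{\min}.$$
The wavelets of level at least $j_0$ are called *fine*, and all other basis functions are called *coarse*. The *relative level* of a fine wavelet is $|\lambda|=j(\lambda)-j_0$.

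The letter $Q$ always denotes one of the $2^{j_0d}$ dyadic cubes of side $2^{-j_0}$. We assign each fine wavelet to one cube $Q$ that meets its support. The set of indices assigned to $Q$ is $\Lambda_Q$, and $\Lambda_{Q,\ell}$ is its subset of relative level $\ell$. By (W1), $\#\Lambda_{Q,\ell}\lesssim2^{\ell d}$.

## 3 Blurring operators and their mathematical properties

We consider operators $Hu(x)=\int_\Omega K(x,y)u(y)\,dy$.

**Definition 1** ([9]). Let $f:[0,1]\to\mathbb R_+$ be bounded and non-increasing. The operator $H$ belongs to $\mathcal A(M,f)$ if $K\in W^{M,\infty}(\Omega\times\Omega)$ and, for all $|\alpha|\le M$,
$$
|\partial_x^\alpha K(x,y)|\le f(\|x-y\|_\infty),\qquad |\partial_y^\alpha K(x,y)|\le f(\|x-y\|_\infty).
$$

We write $\mathcal A_\kappa=\mathcal A(M,\mathbf 1_{[0,\kappa]})$. This class is invariant under $H\mapsto H^*$. Its kernels vanish for $\|x-y\|_\infty>\kappa$, so Taylor's formula gives $|K|\lesssim\kappa^M$ and $\|H\|\lesssim\kappa^{M+d}$.

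**Remark 1.** If $f$ is supported in $[0,\kappa]$, as in the main theorem of [9], then $\mathcal A(M,f)\subset f(0)\mathcal A_\kappa$. For any $f$, this inclusion holds with $\kappa=1$. Conversely, $f(\kappa')\mathcal A_{\kappa'}\subset\mathcal A(M,f)$ for every $\kappa'\in(0,1]$. Hence, for a fixed basis, the orders in $N$ and $\epsilon$ found below hold for every fixed $f$ that is positive near the origin.

## 4 Wavelet representation of the blurring operator

### 4.1 Discretization and measures of complexity

Let $N=2^{Jd}$. As in [9], $\mathbf H$ is the Galerkin projection of $H$ on the basis functions of level less than $J$. Thus $\mathbf H=\Psi\Theta\Psi^*$, where $\Theta$ has entries $\theta_{\lambda,\mu}=\langle H\psi_\mu,\psi_\lambda\rangle$. For any matrix $S$, we have $\|\mathbf H-\Psi S\Psi^*\|=\|\Theta-S\|$.

**Definition 2.** Let $\epsilon>0$.

- $s_{\rm best}$ is the least $s$ such that, for every $H\in\mathcal A_\kappa$, some matrix $S$ with at most $s$ nonzero entries satisfies $\|\Theta-S\|\le\epsilon$.
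- $s_{\rm thr}$ is defined in the same way, with $S$ obtained from $\Theta$ by setting some entries to zero.
- $s_{\rm fix}$ is the least size of a set $P$ of positions such that, for every $H\in\mathcal A_\kappa$, some $S$ supported in $P$ satisfies $\|\Theta-S\|\le\epsilon$.

The results are expressed in terms of the relative accuracy $\delta$ and of the number $\nu$ of pixels covered by a PSF:
$$
\delta=\epsilon\,\kappa^{-(M+d)},\qquad \nu=N\kappa^d .
$$
We also set
$$
n=\min\big(\nu,\delta^{-d/M}\big),\qquad r=\min\big(\nu,\delta^{-2d/(2M+d)}\big),\qquad \rho=\frac nr,\qquad L=\log_2(2\rho).
$$
Roughly, $n$ wavelets per cube $Q$ are needed to resolve the operator. The exponent in $r$ is that of the classical decay $k^{-M/d-1/2}$ of the singular values of a kernel with $M$ derivatives [4].

### 4.2 Theoretical guarantees with sparse approximations

Part ii) of the next lemma is the decay estimate of [9]. Part iii) contains the additional information that we need.

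**Lemma 1** (Decay of the coefficients). *Let $H\in\mathcal A_\kappa$.*

*i) $\theta_{\lambda,\mu}=0$ if $\operatorname{dist}(I_\lambda,I_\mu)>\kappa$.*

*ii) For fine wavelets,*
$$|\theta_{\lambda,\mu}|\lesssim\kappa^{M+d}\,2^{-M\max(|\lambda|,|\mu|)}\,2^{-(|\lambda|+|\mu|)d/2}.$$

*iii) Let $e_{Q,\ell}=\kappa^{-2(M+d)}4^{\ell M}\sum_{\mu\in\Lambda_{Q,\ell}}\|H\psi_\mu\|_2^2$. Then $e_{Q,\ell}\lesssim1$. If $M'>M$, then moreover $\sum_{\ell\ge0}e_{Q,\ell}\lesssim1$.*

*iv) The restriction of $H$ to the span of the wavelets of relative level $\ell$ has norm $\lesssim\kappa^{M+d}2^{-\ell M}$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *There are constants $c_*,C_*>0$, depending only on $d$, $M$, $c_0$ and the wavelet family, such that the following holds whenever $\delta\le c_*$ and $\nu\ge C_*$.*

*i) The optimal number of coefficients satisfies*
$$
s_{\rm best}\asymp\kappa^{-d}\big(r^2\Phi+Dn\big),\qquad
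\Phi=\begin{cases}
1&\text{if }M>d/2,\\
L^2&\text{if }M=d/2\text{ and }M'=M,\\
L&\text{if }M=d/2\text{ and }M'>M,\\
\rho^{1-2M/d}&\text{if }M<d/2.
\end{cases}
$$

*ii) If entries can only be discarded, then $s_{\rm thr}\asymp\kappa^{-d}(n^2+Dn)$.*

*Proof.* See Appendices C and D. ∎

We draw the following conclusions.

- Both bounds are at most a constant times (1.1). Indeed, $\kappa^{-d}(n^2+Dn)\le(1+D)\kappa^{d^2/M}\cdot N\kappa^d\epsilon^{-d/M}$, and $D\le1+\log_2(1/\kappa)$.
- Once $\nu\ge\delta^{-d/M}$, the counts no longer depend on $N$. The cost $\mathcal O(N+s)$ of a product is then the sum of a term in $N$ and a term in $\epsilon$.
- Modifying the retained entries gains a power of $\rho$. For fixed $\kappa$, large $N$ and $d=M=2$, the count drops from $\epsilon^{-2}$ to $\epsilon^{-4/3}$. For $d=3$ and $M=1$, it drops from $\epsilon^{-6}$ to $\epsilon^{-3}$.
- The term $Dn$ disappears if the transform is stopped at the scale of the PSFs. Coarser levels bring no gain in the worst case.

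### 4.3 Comparison with other linear algorithms

A *linear circuit* is a directed acyclic graph with $N$ inputs, $N$ outputs and real weights on its edges. Every node other than an input holds the weighted sum of its predecessors. The cost is the number of edges. Low-rank and hierarchical formats, windowed convolutions and products of sparse matrices can all be written in this way.

**Theorem 3.** *Assume that $\delta\le c_*$ and $\nu\ge C_*$, and fix any orthonormal coordinates on the space of discrete images. Suppose that, for every $H\in\mathcal A_\kappa$, some linear circuit with at most $s$ edges computes a matrix $\widetilde{\mathbf H}$ with $\|\mathbf H-\widetilde{\mathbf H}\|\le\epsilon$. Then*
$$
s\gtrsim\frac{\kappa^{-d}\,r^2\max(1,\rho^{1-2M/d})}{\log N}.
$$

*Proof.* See Appendix E. ∎

Both the graph and the weights may depend on $H$. Since $L$ and $D$ are $\mathcal O(\log N)$, and by (5.3) below, this bound is within a power of $\log N$ of $s_{\rm best}$.

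## 5 Identification of sparsity patterns

### 5.1 Problem formalization

Once a pattern is chosen, the best values on it minimize a spectral norm, which is a convex problem. We therefore look for patterns on which this minimum is small. Our tool is the following sampling lemma.

**Lemma 4.** *Let $b$ be a $q\times q$ matrix with nonnegative entries and let $\eta>0$. Let $P$ contain each position $(i,j)$ independently with probability*
$$p_{ij}=\min\big(1,\;q\,b_{ij}^2/\eta^2\big).$$
*With probability at least $1-e^{-2q}$, every matrix $A$ with $|A_{ij}|\le b_{ij}$ admits a matrix $S$ supported in $P$ such that $\|A-S\|\le200\eta$. In particular, some pattern with $\#P\le2\sum p_{ij}$ has this property.*

*Proof.* See Appendix B. ∎

The probabilities are of the type used in [1, 8]. The proof combines the Rademacher bound of Srebro and Shraibman for max-norm balls [17] with the splitting into light and heavy pairs of Kahn and Szemerédi [13].

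### 5.2 An algorithm when $\Theta$ is known

Assume that $\delta\le1$ and $J>j_0$, and define
$$
T=\min\Big(J-1-j_0,\Big\lfloor\tfrac1M\log_2\tfrac1\delta\Big\rfloor\Big),\qquad
R=\min\Big(T,\Big\lfloor\tfrac2{2M+d}\log_2\tfrac1\delta\Big\rfloor\Big),\qquad U=T-R.
$$
Then
$$
2^{Td}\asymp n,\quad 2^{Rd}\asymp r,\quad 1+U\asymp L,\quad 2^{-TM}\ge\delta,\quad 2^{R(2M+d)}\le\delta^{-2}. \tag{5.1}
$$
If $U>0$, the two sides of the last inequality are comparable. In that case,
$$
2^{\ell(d-2M)}\delta^{-2}\asymp r^2\,2^{(\ell-R)(d-2M)}\quad\text{for all }\ell. \tag{5.2}
$$
The definitions also give $\rho^{2M/d}\le r$, and hence
$$
n\le r^2\max(1,\rho^{1-2M/d}). \tag{5.3}
$$

**Algorithm 1.**

1. Discard the entries that have a fine index of relative level greater than $T$.
2. Among the other entries, keep unchanged those that have a coarse index and those with $\max(|\lambda|,|\mu|)\le R$.
3. Consider each block of $\kappa^{-(M+d)}\Theta$ with rows in $\Lambda_Q$ and columns in $\Lambda_{Q'}$ that is not forced to vanish by Lemma 1 i). For $R<\ell\le T$, form two *pieces* of this block: the entries with $|\lambda|\le|\mu|=\ell$, and the entries with $|\mu|<|\lambda|=\ell$.
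4. Pad each piece $A$ with zeros to a square matrix of size $q\asymp2^{\ell d}$. Choose a pattern by Lemma 4, with $b_{ij}=|A_{ij}|$ and $\eta=\delta\sqrt{w_\ell}$. Replace $A$ by its best approximation on this pattern, and undo the normalization.

The weights are
$$
w_\ell=\begin{cases}(\ell-R)^{-2}&\text{if }M>d/2,\\ 1/U&\text{if }M=d/2,\\ (T+1-\ell)^{-2}&\text{if }M<d/2.\end{cases} \tag{5.4}
$$
When $M=d/2$ and $M'>M$, we take instead $w_\ell=4^{\ell M}\|A\|_F^2$ and skip the pieces that vanish.

### 5.3 An algorithm when $\Theta$ is unknown

Now take for $b$ the bound of Lemma 1 ii), divided by $\kappa^{M+d}$, and use the weights (5.4) in all cases. The pattern then does not depend on $H$. Only the values placed on it do.

**Theorem 5.** *Assume that $\delta\le c_*$ and $\nu\ge C_*$. Then*
$$
s_{\rm fix}\asymp\kappa^{-d}\big(r^2\Phi_{\rm fix}+Dn\big),\qquad
\Phi_{\rm fix}=\begin{cases}
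1&\text{if }M>d/2,\\
L^3&\text{if }M=d/2\text{ and }M'=M,\\
\rho^{1-2M/d}L&\text{if }M<d/2.
\end{cases}
$$
*If $M=d/2$ and $M'>M$, the upper bound holds with $\Phi_{\rm fix}=L^3$ and the lower bound holds with $\Phi_{\rm fix}=L^2$.*

*Proof.* See Appendices C and D. ∎

## 6 Conclusion

### 6.1 Brief summary

We found the order of the number of wavelet coefficients needed to approximate the operators of $\mathcal A_\kappa$ in the spectral norm. Its behavior changes at the regularity $M=d/2$. At high resolution, it is smaller by a power of $\epsilon$ than what thresholding can achieve. For $M>d/2$, the pattern can be chosen before the operator is known.

### 6.2 Outlook

The order of $s_{\rm fix}$ remains open, within a factor $L$, when $M=d/2$ and $M'>M$.

Our results concern the size of the representation and the cost of applying it. Algorithm 1 obtains the values by convex optimization, and we make no claim that this precomputation is fast. The constants are not optimized, and we have not tested the method numerically.

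## A Proof of Lemma 1

Part i) follows from the support of $K$.

Let $\psi_\mu$ be a fine wavelet of level $k=j_0+\ell$. By (W2), we may subtract from $K(x,\cdot)$ a Taylor polynomial of degree $M-1$ on $I_\mu$. Since $\|\psi_\mu\|_1\lesssim2^{-kd/2}$, this gives
$$
\|H\psi_\mu\|_\infty\lesssim2^{-k(M+d/2)}.
$$
Pairing with $\psi_\lambda$ proves ii) for $|\lambda|\le|\mu|$. The other case follows by considering $H^*$.

The function $H\psi_\mu$ is supported in a cube of side $\lesssim\kappa$. Therefore
$$
\|H\psi_\mu\|_2^2\lesssim\kappa^{2(M+d)}2^{-\ell(2M+d)}. \tag{A.1}
$$
Summing over $\Lambda_{Q,\ell}$ gives $e_{Q,\ell}\lesssim1$. Each point lies in $\lesssim2^{\ell d}$ of the supports of the functions $H\psi_\mu$ with $|\mu|=\ell$. So (A.1) and the Cauchy–Schwarz inequality give iv).

Now let $M'>M$, and let $\Pi_k$ be the projector on the wavelets of level $k$. We use the standard estimate
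$$
\sum_k4^{kM}\|\Pi_kg\|_2^2\lesssim\|g\|_{H^M(\Omega)}^2, \tag{A.2}
$$
whose proof we recall. Extend $g$ to $H^M(\mathbb R^d)$ and take a Littlewood–Paley decomposition $g=\sum_{a\ge0}g_a$. Polynomial approximation on the cubes $I_\mu$ gives $\|\Pi_kg_a\|_2\lesssim\min(1,2^{(a-k)M'})\|g_a\|_2$. Hence $2^{kM}\|\Pi_kg\|_2\lesssim\sum_a2^{-|a-k|}2^{aM}\|g_a\|_2$, and Young's inequality yields (A.2).

Apply (A.2) to $g=K(x,\cdot)$, whose squared $H^M$ norm is $\lesssim\kappa^d$. Then integrate over the points $x$ at distance $\lesssim\kappa$ from $Q$. We obtain
$$
\sum_{\mu\in\Lambda_Q}4^{j(\mu)M}\|H\psi_\mu\|_2^2\lesssim\kappa^{2d},
$$
which is the second claim of iii). ∎

## B Proof of Lemma 4

Let $\mathcal G$ be the set of matrices $G_{ij}=\langle x_i,y_j\rangle$, where the $x_i$ and $y_j$ are Euclidean vectors of norm at most one. The symbols $\varsigma$ denote independent uniform signs. We use three classical facts, in which $F$ is a convex increasing function.

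- *Symmetrization* (see [15, Chapter 6]). For independent random vectors $X_a$,
$$\mathbb EF\Big(\Big\|\sum(X_a-\mathbb EX_a)\Big\|\Big)\le\mathbb EF\Big(2\Big\|\sum\varsigma_aX_a\Big\|\Big).$$
- *Contraction* [15, Theorem 4.12]. For $t$ ranging over a bounded set of vectors,
$$\mathbb EF\Big(\sup_t\Big|\sum\varsigma_a|t_a|\Big|\Big)\le\mathbb EF\Big(2\sup_t\Big|\sum\varsigma_at_a\Big|\Big).$$
- *Grothendieck's inequality* [16]. For every real matrix $Y$,
$$\sup_{G\in\mathcal G}\Big|\sum Y_{ij}G_{ij}\Big|\le2\max_{v,v'\in\{\pm1\}^q}\sum Y_{ij}v_iv'_j.$$

By homogeneity, we take $\eta=1$.

**Duality.** The distance from $A$ to the matrices supported in $P$ is the maximum of $\langle A,B\rangle$ over the matrices $B$ that vanish on $P$ and satisfy $\|B\|_*\le1$. It is therefore enough to show that $\sum b_{ij}|B_{ij}|\le200$ for all such $B$.

The singular value decomposition gives $B_{ij}=\langle x_i,y_j\rangle$ with $\sum\|x_i\|_2^2\le1$ and $\sum\|y_j\|_2^2\le1$. Put
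$$\alpha_i=\big(\lfloor\sqrt q\,\|x_i\|_2\rfloor+1\big)/\sqrt q,$$
and define $\beta_j$ from $y_j$ in the same way. Then $\|\alpha\|_2,\|\beta\|_2\le2$, and $B_{ij}=\alpha_i\beta_jG_{ij}$ for some $G\in\mathcal G$. The vector $\sqrt q\,\alpha$ has positive integer entries with sum at most $2q$, so it takes at most $\binom{2q}q\le4^q$ values. There are thus at most $16^q$ pairs $(\alpha,\beta)$. We fix one of them.

**Heavy pairs.** The positions with $p_{ij}=1$ belong to $P$ and contribute nothing. The positions with $b_{ij}<\alpha_i\beta_j$ contribute at most $\sum\alpha_i^2\beta_j^2\le16$.

**Light pairs.** Let $\mathcal L$ be the set of the remaining positions, and put $c_{ij}=b_{ij}\alpha_i\beta_j$. On $\mathcal L$ we have $p_{ij}=qb_{ij}^2$ and $\alpha_i\beta_j\le b_{ij}$. Hence
$$
\frac{c_{ij}}{p_{ij}}\le\frac1q,\qquad\sum_{\mathcal L}\frac{c_{ij}^2}{p_{ij}}\le\frac{16}q .
$$
Let $\xi_{ij}$ be the indicator of the event $(i,j)\in P$. Since $B$ vanishes on $P$, the contribution of $\mathcal L$ is at most
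$$
Z=\sup_{G\in\mathcal G}\Big|\sum_{\mathcal L}c_{ij}\Big(1-\frac{\xi_{ij}}{p_{ij}}\Big)|G_{ij}|\Big|.
$$
We apply the three facts in turn, the second one conditionally on $\xi$. Each costs a factor $2$. Using $\cosh z-1\le z^2$ for $|z|\le1$, we get
$$
\begin{aligned}
\mathbb Ee^{qZ/8}
&\le\mathbb E\max_{v,v'}\exp\Big(q\sum_{\mathcal L}\varsigma_{ij}\xi_{ij}\frac{c_{ij}}{p_{ij}}v_iv_j'\Big)\\
&\le4^q\prod_{\mathcal L}\Big(1+p_{ij}\Big(\cosh\frac{qc_{ij}}{p_{ij}}-1\Big)\Big)\le4^qe^{16q}.
\end{aligned}
$$
So $\mathbb P(Z>184)\le4^qe^{-7q}$. A union bound over $(\alpha,\beta)$ gives a failure probability of at most $64^qe^{-7q}\le e^{-2q}$. Outside this event, $\sum b_{ij}|B_{ij}|\le16+184$.

Finally, $\#P\le2\sum p_{ij}$ with probability at least $1/2$, by Markov's inequality. Since $e^{-2q}<1/2$, both properties can hold at once. ∎

## C Proof of Theorems 2 and 5: upper bounds

It suffices to obtain an error $\lesssim\epsilon$. Indeed, dividing $\epsilon$ by a constant changes $n$, $r$, $\rho$ and $L$ by bounded factors only.

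**Truncation.** If step 1 of Algorithm 1 discards anything, then $2^{-TM}\lesssim\delta$. By Lemma 1 iv) for $H$ and $H^*$, the error is $\lesssim\kappa^{M+d}\sum_{\ell>T}2^{-\ell M}\lesssim\epsilon$.

**Coarse entries.** There remain $\lesssim\kappa^{-d}n$ indices $\mu$. Fix one of them and a level $j\le\min(j_0,j(\mu))$. By (W1), only $\mathcal O(1)$ cubes $I_\lambda$ of level $j$ lie within distance $\kappa$ of $I_\mu$. By Lemma 1 i) and symmetry, the entries with a coarse index occupy
$$\lesssim(D+1)\kappa^{-d}n$$
positions, which do not depend on $H$. By (5.3), this is within all the announced bounds.

**Reduction to one block.** The block indexed by $\Lambda_Q\times\Lambda_{Q'}$ vanishes unless $\operatorname{dist}(Q,Q')\lesssim\kappa$. So there are $\lesssim\kappa^{-d}$ blocks to consider, with $\mathcal O(1)$ of them in each block row and block column. By Schur's test, the total error is at most a constant times the largest error in a block.

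Keeping all remaining entries uses $\lesssim n^2$ positions per block. This proves the upper bound in Theorem 2 ii).

Step 2 uses $\lesssim r^2$ positions per block. If $U=0$, there is nothing more to do, so we assume that $U>0$.

**Error in a block.** In a given block, the pieces of the first kind have disjoint sets of columns. Their errors $E_\ell$ therefore satisfy
$$
\Big\|\sum_\ell E_\ell\Big\|^2\le\sum_\ell\|E_\ell\|^2\lesssim\delta^2\sum_\ell w_\ell\lesssim\delta^2 .
$$
The last inequality is clear for the weights (5.4). For $w_\ell=4^{\ell M}\|A\|_F^2\le e_{Q',\ell}$, it is Lemma 1 iii). The pieces of the second kind have disjoint sets of rows and are handled through $H^*$. The total error is thus $\lesssim\epsilon$.

**Size when $\Theta$ is known.** Write $u=\ell-R$. A piece $A$ at level $\ell$ satisfies $\|A\|_F^2\lesssim4^{-\ell M}$, by Lemma 1 iii). By Lemma 4 and (5.2), its pattern has size at most
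$$
\frac{2q\|A\|_F^2}{\delta^2w_\ell}\lesssim z_\ell:=\frac{2^{\ell(d-2M)}}{\delta^2w_\ell}\asymp\frac{r^2\,2^{u(d-2M)}}{w_\ell}.
$$
With the weights (5.4), summing over $1\le u\le U$ gives
$$
\sum_\ell z_\ell\lesssim\begin{cases}r^2&\text{if }M>d/2,\\ r^2U^2&\text{if }M=d/2,\\ r^22^{U(d-2M)}\asymp r^2\rho^{1-2M/d}&\text{if }M<d/2.\end{cases}
$$
If $M=d/2$ and $M'>M$, the other choice of weights gives the size $2q4^{-\ell M}\delta^{-2}\lesssim r^2$ for each piece, hence $r^2U$ in total. This proves the upper bound in Theorem 2 i).

**Size when $\Theta$ is unknown.** Consider a piece of the first kind. For each $i\le\ell$, it has $\lesssim2^{(i+\ell)d}$ entries with $|\lambda|=i$, and on these $b^2\asymp4^{-\ell M}2^{-(i+\ell)d}$. Its pattern thus has size
$$
\lesssim\sum_{i=0}^\ell\min\big(2^{(i+\ell)d},z_\ell\big).
$$
By (5.1) and $w_\ell\le1$, we have $2^{2\ell d}/z_\ell\le2^{u(d+2M)}$. So only $\mathcal O(u)$ terms are equal to $z_\ell$, and the others form a geometric sum $\lesssim z_\ell$. The size is therefore $\lesssim uz_\ell$. The same holds for the pieces of the second kind.

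In the three regimes, $\sum_\ell uz_\ell$ is $\lesssim r^2$, $r^2U^3$ and $r^2\rho^{1-2M/d}U$ respectively. This proves the upper bounds in Theorem 5. ∎

## D Proof of Theorems 2 and 5: lower bounds

Throughout this appendix, $\Theta$ and its approximations are divided by $\kappa^{M+d}$. Every submatrix is then approximated within $\delta$.

### D.1 Matrices of rank one

**Lemma 6.** *Let $X$ be a matrix with $q$ rows, made of column blocks $X_k$. Assume that $X_k$ has rank one, $q_k$ columns, norm $\sigma_k\ge4\delta$, and entries bounded by $C_0\sigma_k/\sqrt{qq_k}$. Let $\|X-S\|\le\delta$, and let $s_k$ be the number of nonzero entries of the block $S_k$. Then*
$$
\text{either}\quad s_k>\frac{qq_k}{4C_0^2}\ \text{ for some }k,\qquad\text{or}\quad\sum_k\frac{\sigma_k^2q_k}{s_k}\le4C_0^2\delta^2 .
$$
*If $S$ is obtained by setting entries of $X$ to zero, the first alternative holds.*

*Proof.* Suppose that the first alternative fails. Let $E=X-S$, and let $P_k$ be the support of $S_k$. Since $X_k$ has rank one, $\|X_k\|_F=\|X_k\|_*=\sigma_k$. Hence $\langle E_k,X_k\rangle\le\delta\sigma_k\le\sigma_k^2/4$. Moreover,
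$$
\|X_k|_{P_k}\|_F^2\le\frac{C_0^2\sigma_k^2s_k}{qq_k}\le\frac{\sigma_k^2}4 .
$$
Outside $P_k$ we have $E_k=X_k$, so these positions contribute at least $3\sigma_k^2/4$ to $\langle E_k,X_k\rangle$. Consequently,
$$\langle E_k,X_k|_{P_k}\rangle\le-\sigma_k^2/2.$$
This is impossible if $E_k$ vanishes on $P_k$. That proves the last claim, and shows that $s_k>0$. The Cauchy–Schwarz inequality now gives $\|E_k\|_F^2\ge\sigma_k^2qq_k/(4C_0^2s_k)$. We conclude by summing over $k$ and using $\|E\|_F^2\le q\delta^2$. ∎

### D.2 Test kernels

Let $Q^*$ be the cube concentric with $Q$ and of half its side. Let $\chi_Q\ge0$ be the rescaled copies of one smooth cutoff function, supported inside $Q$ and equal to $1$ on $Q^*$.

Let $\Gamma_{Q,k}\subset\Lambda_{Q,k}$ be the set of interior wavelets of relative level $k$ supported in $Q^*$. Fix a large constant $\ell_0$. For $k\ge\ell_0$, the translation indices in $\Gamma_{Q,k}$ form a product of $d$ intervals, each with $\asymp2^k$ integers.

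Let $g,h\in W^{M,\infty}(\mathbb R)$ satisfy $\|g^{(a)}\|_\infty\|h\|_\infty\lesssim1$ and $\|g\|_\infty\|h^{(a)}\|_\infty\lesssim1$ for $0\le a\le M$. For a small constant $c>0$, the kernel
$$
K(x,y)=c\,\kappa^M\sum_Q\chi_Q(x)\chi_Q(y)\,g(2^{j_0}x_1)\,h(2^{j_0}y_1) \tag{D.1}
$$
defines an operator of $\mathcal A_\kappa$.

Put $h_{k,m}=\int h(2^{-k}(t+m))\psi(t)\,dt$, and define $g_{i,m}$ in the same way. Let $X_{i,k}$ be the normalized submatrix indexed by $\Gamma_{Q,i}\times\Gamma_{Q,k}$. Its entries are
$$
c'\,2^{-(i+k)d/2}\,g_{i,m}\,h_{k,m'}, \tag{D.2}
$$
where $c'\asymp1$, and $m$ and $m'$ are the first translation indices of the row and the column. So $X_{i,k}$ has rank at most one. Different triples $(Q,i,k)$ give disjoint sets of positions. It therefore suffices to count positions for one cube $Q$ and to multiply by $\kappa^{-d}$.

The Fourier transform $\widehat\psi$ is analytic and has a zero of order $M'$ at the origin. Fix $\omega\in(0,1]$ such that $|\widehat\psi(\xi)|\asymp\xi^{M'}$ on $(0,\omega]$. For $\ell_0\le i\le\ell$, take
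$$
g(t)=\cos(\omega2^it),\qquad h(t)=2^{-\ell M}\cos(\omega2^\ell t). \tag{D.3}
$$
For $k\ge\ell$ and $\xi=\omega2^{\ell-k}$, we have $h_{k,m}=2^{-\ell M}|\widehat\psi(\xi)|\cos(\xi m+\varphi)$ for some phase $\varphi$. For any interval $I$ of integers,
$$
\sum_{m\in I}\cos^2(\xi m+\varphi)\ge\frac{\#I}2-\frac1{2\sin\xi}.
$$
If $\#I\asymp2^k$ and $\ell_0$ is large enough, this is at least $\#I/4$. The same computation applies to $g_{i,m}$. Hence
$$
\|X_{i,k}\|\asymp2^{-\ell M}2^{-(k-\ell)M'}, \tag{D.4}
$$
and the entries of $X_{i,k}$ satisfy the bound of Lemma 6 with $C_0\lesssim1$.

Let $T'=T-\ell_1$, where $\ell_1$ is a large constant. By (5.1), any quantity $\gtrsim2^{-kM}$ with $k\le T'$ is then at least $4\delta$. We choose $c_*$ and $C_*$ so that $R\ge\ell_0+\ell_1$.

### D.3 Bounds from a single block

Let $\ell_0\le i\le\ell\le T'$. Apply Lemma 6 to the single block $X_{i,\ell}$ given by (D.3). Any approximation has
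$$
\gtrsim\min\big(2^{(i+\ell)d},\,2^{\ell(d-2M)}\delta^{-2}\big) \tag{D.5}
$$
nonzero entries in this block. If it only discards entries, it has $\gtrsim2^{(i+\ell)d}$ of them.

Taking $i=\ell=T'$ gives $s_{\rm thr}\gtrsim\kappa^{-d}n^2$. Taking $i=\ell=R-\ell_1$ and using (5.1) gives
$$s_{\rm fix}\ge s_{\rm best}\gtrsim\kappa^{-d}r^2.$$
Apart from the term $Dn$, this settles the case $M>d/2$ and every case in which $U$ is bounded. In the rest of D.3 and in D.4, we assume that $U$ exceeds a large constant.

For $R\le i\le\ell\le T'$, (5.2) shows that the bound (D.5) is $\gtrsim r^22^{(\ell-R)(d-2M)}$. We use this in two ways.

- Let $M<d/2$ and $\ell=T'$. One block gives $s_{\rm best}\gtrsim\kappa^{-d}r^2\rho^{1-2M/d}$. A fixed pattern must serve each of the $\asymp U$ values of $i$, so $s_{\rm fix}\gtrsim\kappa^{-d}r^2\rho^{1-2M/d}U$.
- Let $M=d/2$. A fixed pattern must serve each of the $\asymp U^2$ pairs $(i,\ell)$, so $s_{\rm fix}\gtrsim\kappa^{-d}r^2U^2$.

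### D.4 The case $M=d/2$

Here $r^2\asymp\delta^{-2}$. Let $\mathcal K$ be the set of integers in $[R+U/2,R+3U/4]$. All of them are at most $T'$.

**Exactly $M$ vanishing moments.** Take (D.3) with $\ell=i\in[R,R+U/2]$. Apply Lemma 6 to the blocks $X_{i,k}$ with $k\in\mathcal K$. By (D.4), $\sigma_k\asymp2^{-kM}$, so $\sigma_k^2q_k\asymp1$.

In the first alternative, one block has $\gtrsim2^{(i+k)d}\gtrsim r^22^{Ud/2}\gtrsim r^2U^2$ nonzero entries. In the second, $\sum_k1/s_k\lesssim\delta^2$, and the Cauchy–Schwarz inequality gives $\sum_ks_k\gtrsim U^2\delta^{-2}$. In both cases,
$$s_{\rm best}\gtrsim\kappa^{-d}r^2U^2.$$
A fixed pattern must serve each of the $\asymp U$ values of $i$, so $s_{\rm fix}\gtrsim\kappa^{-d}r^2U^3$.

**More than $M$ vanishing moments.** We take $g(t)=\cos(\omega2^Rt)$ and construct a function $h$ whose coefficients are spread over the levels of $\mathcal K$. We write $\operatorname{av}$ for the average over a period.

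Let $\zeta$ be the compactly supported function with $\zeta^{(M)}=\psi$, and set
$$\Xi(t)=\sum_{m\in\mathbb Z}(-1)^m\zeta(t-m).$$
This function is $2$-periodic and has mean zero. It is not identically zero, because $\langle\Xi^{(M)},\psi\rangle=1$.

For signs $\varsigma_k$, let $F(t)=\sum_{k\in\mathcal K}\varsigma_k\Xi(2^kt)$, which has period $2^{1-R}$. By the Khintchine and Cauchy–Schwarz inequalities, the signs can be chosen so that
$$
\operatorname{av}|F|\gtrsim\operatorname{av}\Big(\sum_{k\in\mathcal K}\Xi(2^k\cdot)^2\Big)^{1/2}\ge(\#\mathcal K)^{1/2}\operatorname{av}|\Xi|\gtrsim\sqrt U .
$$
Let $h$ be the function of period $2^{1-R}$ and mean zero such that
$$h^{(M)}=\operatorname{sign}F-\operatorname{av}(\operatorname{sign}F).$$
Then $\|h^{(a)}\|_\infty\lesssim2^{-R(M-a)}$ for $a\le M$, so $g$ and $h$ are admissible in (D.1).

Put $\tau_{k,m}=2^{kM}h_{k,m}$. This sequence has the even period $2^{k+1-R}$ in $m$. Integrating by parts $M$ times and summing over a period gives
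$$
\operatorname{av}_m\big((-1)^m\tau_{k,m}\big)=(-1)^M\operatorname{av}\big(h^{(M)}\,\Xi(2^k\cdot)\big).
$$
Therefore
$$
\sum_{k\in\mathcal K}\operatorname{av}_m|\tau_{k,m}|\ge\operatorname{av}(h^{(M)}F)=\operatorname{av}|F|\gtrsim\sqrt U .
$$
Since $R\ge\ell_0$, the first translation indices in $\Gamma_{Q,k}$ cover at least one period. Averages of nonnegative functions of $\tau_{k,m}$ over $\Gamma_{Q,k}$ are thus comparable to averages over a period. By (D.2) and Lemma 1 iii),
$$
\sum_{k\in\mathcal K}\operatorname{av}_m\tau_{k,m}^2\asymp\sum_{k\in\mathcal K}4^{kM}\|X_{R,k}\|_F^2\lesssim1 .
$$

Choose $k$ uniformly in $\mathcal K$, and then $m$ uniformly in a period. The variable $Y=\sqrt U\,|\tau_{k,m}|$ satisfies $\mathbb EY\gtrsim1$ and $\mathbb EY^2\lesssim1$. By the Paley–Zygmund and Chebyshev inequalities, $Y$ lies between two positive constants with probability $\gtrsim1$. So, for $\asymp U$ levels $k$, a fixed proportion of the columns of $X_{R,k}$ satisfy $|\tau_{k,m}|\asymp U^{-1/2}$.

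Keep only these levels and columns. The resulting blocks satisfy the hypotheses of Lemma 6, with $C_0\lesssim1$, $q_k\asymp2^{kd}$ and $\sigma_k\asymp U^{-1/2}2^{-kM}$. In particular, $\sigma_k\ge4\delta$ for large $U$, since $2^{-kM}\ge2^{UM/4}\delta$.

The first alternative again gives $\gtrsim r^22^{Ud/2}$ entries. The second gives $\sum_k1/s_k\lesssim U\delta^2$, and hence $\sum_ks_k\gtrsim U\delta^{-2}$. In both cases,
$$s_{\rm best}\gtrsim\kappa^{-d}r^2U.$$

### D.5 The coarse levels

It remains to prove that $s_{\rm best}\gtrsim\kappa^{-d}Dn$. The same bound then follows for $s_{\rm thr}$ and $s_{\rm fix}$. By (5.3) and D.3, we may assume that $D$ exceeds a large constant.

In (D.1), take $g=1$ and $h(t)=2^{-\ell M}\cos(\omega2^\ell t)$ with $\ell=T'$. Let $\psi_\lambda$ be an interior wavelet of level $j<j_0$. The quantity
$$
\sum_Q|Q|\,\Big(\langle\chi_Q,\psi_\lambda\rangle\Big/\int\chi_Q\Big)^2
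$$
depends only on $j_0-j$. It tends to $\|\psi^\star\|_2^2=1$ as $j_0-j\to\infty$, because local averages converge in $L^2$. Hence, for a suitable constant $C_1$ and $j\le j_0-C_1$,
$$
\sum_Q\langle\chi_Q,\psi_\lambda\rangle^2\gtrsim\kappa^d,\qquad|\langle\chi_Q,\psi_\lambda\rangle|\lesssim\kappa^d2^{jd/2}.
$$

Restrict the normalized row $\lambda$ to the columns in $\bigcup_Q\Gamma_{Q,\ell}$. By the computation of D.2, it has Euclidean norm $\gtrsim2^{-\ell M}$ and entries $\lesssim2^{-\ell M}2^{-(j_0+\ell-j)d/2}$. Its norm is at least $4\delta$ by the choice of $\ell_1$.

The corresponding row of $S$ is within $\delta$ of it. So the support of that row carries at least half of the squared norm, and it has $\gtrsim2^{(j_0+\ell-j)d}$ elements.

If $C_1$ is large enough, each level $j\in[j_{\min}+C_1,j_0-C_1]$ contains $\gtrsim2^{jd}$ interior wavelets. Each of these $\asymp D$ levels thus contributes $\gtrsim2^{(j_0+\ell)d}\asymp\kappa^{-d}n$ entries. This completes the proof of Theorems 2 and 5. ∎

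## E Proof of Theorem 3

We use Warren's theorem [18]: $V\ge s$ real polynomials of degree at most $a$ in $s$ variables take at most $(4eaV/s)^s$ sign vectors in $\{\pm1\}^V$.

**Choice of the levels.** Let $c_1>0$ be a small constant, fixed below, and let $\ell_2$ be a large constant depending on $c_1$. Put $\ell=R-\ell_2$ if $M\ge d/2$, and $\ell=T-\ell_2$ otherwise. Let $i$ be the largest integer at most $\ell$ such that
$$
2^{id}\,4^{\ell M}\delta^2\le c_1 . \tag{E.1}
$$
After adjusting $c_*$ and $C_*$, we have $\ell\ge\ell_0$. By (5.1), we also have $i\ge\ell_0$ and
$$
2^{(i+\ell)d}\gtrsim\min\big(2^{2\ell d},\,2^{\ell(d-2M)}\delta^{-2}\big)\gtrsim r^2\max(1,\rho^{1-2M/d}).
$$

**A family of kernels.** Let $\gamma$ be a smooth function with $\langle\gamma,\psi^\star\rangle=1$, supported in the smallest box containing the support of $\psi^\star$. In each set $\Gamma_{Q,k}$, keep only the translation indices that lie in a fixed sublattice, sparse enough to make the translated boxes disjoint. The resulting set $\Gamma'_{Q,k}$ has $\asymp2^{kd}$ elements when $k\ge\ell_0$, provided that $\ell_0$ is large enough.

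Let $m_\lambda$ be the translation index of $\psi_\lambda$. For arbitrary signs $\varsigma_{\lambda,\mu}$ and a small constant $c>0$, the kernel
$$
K(x,y)=c\,\kappa^M2^{-\ell M}\sum_Q\ \sum_{(\lambda,\mu)\in\Gamma'_{Q,i}\times\Gamma'_{Q,\ell}}\varsigma_{\lambda,\mu}\,\gamma(2^{j_0+i}x-m_\lambda)\,\gamma(2^{j_0+\ell}y-m_\mu)
$$
defines an operator of $\mathcal A_\kappa$. At the $V\asymp\kappa^{-d}2^{(i+\ell)d}$ positions in this sum,
$$
\theta_{\lambda,\mu}=\beta\,\varsigma_{\lambda,\mu},\qquad\beta\asymp\kappa^{M+d}2^{-\ell M}2^{-(i+\ell)d/2}.
$$
These positions lie in $\lesssim\kappa^{-d}2^{id}$ rows. For an approximation within $\epsilon$, the squared errors at these positions therefore sum to $\lesssim\kappa^{-d}2^{id}\epsilon^2$. By (E.1), this sum is at most $V\beta^2/10$ if $c_1$ is small enough.

**Counting.** Choose one circuit for each of the $2^V$ sign vectors $\varsigma$. Consider the entries of its wavelet matrix at the $V$ positions. Add to all of them a common positive number, small enough to leave the signs of the nonzero entries unchanged. The resulting signs agree with $\varsigma$ in at least $9V/10$ positions, since each disagreement means an error of at least $\beta$.

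A Hamming ball of radius $V/10$ has at most $2^{V/2}$ points. So the circuits produce at least $2^{V/2}$ distinct sign vectors.

We may assume that $s\le V\le N^2$, since otherwise there is nothing to prove. Up to isolated nodes and relabeling of the internal nodes, there are $N^{\mathcal O(s)}$ graphs with at most $s$ edges. For each graph, the $V$ shifted entries are polynomials of degree at most $s$ in the $s$ weights. By Warren's theorem,
$$
2^{V/2}\le N^{\mathcal O(s)}(4eV)^s=N^{\mathcal O(s)}.
$$
Hence $s\gtrsim V/\log N$, which is the announced bound. ∎
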